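\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{The cost of QKD parameter estimation for a source of private states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-universal hashing verifies any number of ebits at a cost of $O(\lambda)$ key bits, where $2^{-\lambda}$ is the security level. This paper shows that no protocol has such a small cost, relative to the optimal key length, for all sets of tolerated Pauli errors. It considers an explicit set for which a trusted source gives $n$ perfectly secret bits. When the source is not trusted, the best protocol loses $\Theta\big((n\lambda^2\log(n/\lambda))^{1/3}\big)$ of these bits, and the best one-way protocol loses $\Theta\big((n\lambda\log(n/\lambda))^{1/2}\big)$. Both statements hold for $\lambda\geq 10$ and $n/\lambda$ above an absolute constant. The lower bounds allow arbitrary local quantum operations and do not depend on a method of proving security. Random sampling attains the one-way bound. A distributed quantum search for errors attains the two-way bound.
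\end{abstract}

\section{Introduction}

\subsection{Motivation}

In entanglement based quantum key distribution, Alice and Bob receive their qubits from an adversary, Eve. They must give up some key to check that the errors are of a kind that they can tolerate. When the check uses random sampling, its cost grows with the block size.

Ostrev \cite{ostrev} showed that this growth can be avoided. His protocol replaces sampling by two-universal hashing. From $n$ pairs with at most $r$ bit flips and $r$ phase flips, it extracts at least $n-2nh(r/n)-4\lambda-12$ bits at security level $\epsilon=2^{-\lambda}$. It needs one message from Alice, followed by Bob's decision to accept or abort.

The case $r=0$ already has a wide reach. As in \cite{lochau}, take any entanglement distillation protocol designed for a trusted source, and apply the hashing protocol to its output. The result is secure against every source, and at most $4\lambda+12$ bits are lost. Thus distrust of the source is almost free whenever the key comes from ebits.

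However, the best key rate does not always come from ebits. Some errors prevent entanglement distillation but tell Eve nothing, and it is wasteful to identify and correct them. This is the reason for studying private states \cite{hhho}, and it also explains the gain from noisy preprocessing in BB84 \cite{renes}. The strongest improvement of \cite{ostrev} would therefore take any set of tolerated Pauli errors, and come within $O(\lambda)$ bits of the best key length for a trusted source with those errors. Is such an improvement possible? If it is not, what does parameter estimation cost?

\subsection{Contributions}

This paper shows that the improvement is impossible, and determines the cost for one error set up to constant factors.

Divide the pairs into $n$ cells of two pairs each. Let $\alpha_1,\beta_1$ be the bit flip and phase flip on the first pair of a cell, and let $\alpha_2,\beta_2$ be those on the second. Call the cell \emph{good} if
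\begin{equation}\label{eq:good}
\alpha_1=0,\qquad \beta_1=\alpha_2\beta_2 .
\end{equation}
If all cells are known to be good, then measuring the first pairs gives $n$ perfectly secret bits without communication. Now require security for every input, and acceptance with probability at least $1/2$ when all cells are good. Call $n$ minus the key length the \emph{loss}. For $\lambda\geq10$ and $n/\lambda$ above an absolute constant:
\begin{enumerate}
\item The smallest loss of any protocol is $\Theta\big((n\lambda^2\log(n/\lambda))^{1/3}\big)$. It is attained by searching for bad cells in superposition.
\item The smallest loss of a protocol with the one-way communication pattern of \cite{ostrev} is $\Theta\big((n\lambda\log(n/\lambda))^{1/2}\big)$. It is attained by random sampling. For this source, no one-way hashing method beats sampling by more than a constant factor.
\item If up to $r\leq n/2$ bad cells must be tolerated, then $nh(r/n)$ is added inside both expressions.
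\end{enumerate}
The lower bounds remain true if Alice and Bob are also given any number of trusted ebits, provided that each is counted as one bit of input key.

The reason for the difference from \cite{ostrev} can be described as follows. The absence of errors is a linear condition, so checking it resembles the equality problem, which hashing solves cheaply. Condition \eqref{eq:good} is quadratic, and checking it in every cell resembles set disjointness. Lower bounds for disjointness do not apply directly, because public communication is free and the source itself supplies ebits at a constant rate. The main step of the proof is to show that a protocol with loss $k$ cannot, in effect, concentrate its measurement operators by more than a factor $2^{O(k)}$, however much it communicates. Its acceptance probability then behaves like a polynomial of degree $O(k)$ in the phase error rate, and cannot fall fast enough unless $k$ is large.

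The results concern orders of growth. The constants in the lower bounds are too weak to be useful at the small block sizes discussed in \cite{ostrev}. The results also do not determine the optimal key length for the Hamming balls used there.

\subsection{Related work}

The uniform mixture of the four good Bell states of a cell is the smallest case of the swap private state of \cite{hhho}. It has been prepared experimentally \cite{dobek}, and its connection with data hiding is studied in \cite{cf}.

Apart from \cite{ostrev}, the closest works are \cite{hllo,hhhlo}, which proved security of QKD with untrusted private states. In \cite{hllo}, a few ebits are distilled and used to teleport a random sample to one party. In \cite{hhhlo}, the sample is tested with product observables. The two-way protocol below takes from \cite{hllo} the idea of distilling ebits only for the test. The present paper goes further in two ways: it obtains a smaller loss than is possible by sampling, and it proves lower bounds for all protocols.

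Finite size converse bounds such as \cite{wtb,singh} concern a known state. They cannot detect the loss studied here, since for the known state there is none. Reference \cite{khatri} gives second order rates for key distillation and leaves the inclusion of parameter estimation open.

Several tools are adapted from elsewhere. The reduction of tests to classical statements about Bell states is from \cite{bdsw,lochau}. Distributed quantum search is from \cite{bcw}, and its logarithmic overhead was removed in \cite{aa}. The version below uses a quantum walk \cite{szegedy} on an expander, in the spirit of the entanglement tests of \cite{aharonov}. The passage from a norm bound to a univariate approximation problem follows the strategy of Razborov \cite{razborov}. Disjointness is also known to be hard when information is charged instead of communication \cite{braverman}. Lemma \ref{lem:Jupper}(c) is a one-shot analogue of the bound on key by half the mutual information \cite{unifying}, and Lemma \ref{lem:entropy} is related to the complete data processing inequalities of \cite{gao}.

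\subsection{Structure of the paper}

Section \ref{sec:prelim} defines the model and the source, and proves the inequalities needed later. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} gives the protocols. Section \ref{sec:comparison} combines the two and compares the outcome with hashing and sampling. Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Subsections \ref{sec:model} and \ref{sec:source} fix the setting. Subsection \ref{sec:seminorm} introduces a seminorm that measures how much key a protocol produces. Subsection \ref{sec:ineq} proves two inequalities that are specific to the source.

Logarithms are in base two. The symbols $h$, $H$ and $D$ denote binary entropy, von Neumann entropy and relative entropy. The norms $\|\cdot\|_p$ are Schatten norms, and $\tau$ is the trace divided by the dimension. All implied constants are absolute.

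\subsection{Protocols and security}\label{sec:model}

Eve prepares an arbitrary state $\rho_{ABE}$. A \emph{protocol} consists of finitely many rounds of local quantum operations and authenticated public messages from finite alphabets. The transcript determines whether it accepts. If it does, Alice and Bob each output $\ell$ bits. The protocol is \emph{one-way} if Alice sends one message and Bob replies only with ``accept'' or ``abort''.

The security criterion is that of \cite[Definition 1]{ostrev}.

\begin{definition}
A protocol is $\epsilon$ secure if, for every input, the joint state of the keys, the transcript and $E$ changes by at most $\epsilon$ in trace distance when, in the accept case, both keys are replaced by the same fresh uniform string.
\end{definition}

Once the transcript $c$ is fixed, the two parties act independently. Hence $c$ has a measurement operator $M_c=A_c\otimes B_c$, with $A_c,B_c\geq0$ and
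\begin{equation}\label{eq:complete}
\sum_c A_c\otimes B_c=I .
\end{equation}
Let $\mathcal C$ be the set of accepting transcripts with $M_c\neq0$. For $c\in\mathcal C$, there are decompositions $A_c=\sum_wA_{cw}$ and $B_c=\sum_wB_{cw}$ into positive operators, such that $A_{cw}\otimes B_{cw'}$ corresponds to transcript $c$ and keys $w,w'$. For a one-way protocol, the operators can be chosen so that $\sum_{c\in\mathcal C}A_c\leq I$ and $B_c\leq I$.

\subsection{The Bell basis and the source}\label{sec:source}

Let $X,Y,Z$ be the Pauli matrices. A \emph{Pauli string} is a tensor product of these and the identity. Put $\ket\psi=(\ket{00}+\ket{11})/\sqrt2$ and $\ket{\psi_{\alpha\beta}}=(I\otimes X^\alpha Z^\beta)\ket\psi$.

A cell consists of a \emph{key pair} and a \emph{shield pair}. Its Bell state $\ket{\psi_{\alpha_1\beta_1}}\ket{\psi_{\alpha_2\beta_2}}$ is good if \eqref{eq:good} holds, and bad otherwise. A state of $n$ cells \emph{has at most $r$ bad cells} if it is supported on the span of the Bell states with this property. A protocol is \emph{$r$ robust} if it accepts each such state with probability at least $1/2$.

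Let $\gamma$ be the uniform mixture of the four good Bell states. Two descriptions of it are used. First, the swap $\Sigma$ of two qubits has eigenvalue $(-1)^{\alpha\beta}$ on $\ket{\psi_{\alpha\beta}}$. Thus $\gamma=V_1V_1^\dagger/4$ for the isometry
\begin{equation}
V_1=\tfrac1{\sqrt2}\big(\ket{00}\otimes I+\ket{11}\otimes\Sigma\big).
\end{equation}
Second, $\gamma$ arises from two ebits when Bob's qubits pass through the channel $\mathcal N$ that applies a uniformly random one of $I\otimes I$, $I\otimes X$, $I\otimes Z$, $Z\otimes Y$.

The lower bounds allow $n_0\geq0$ additional trusted ebits. Each party then has dimension $d=4^n2^{n_0}$. Put $V=V_1^{\otimes n}\otimes\ket\psi^{\otimes n_0}$. For $z\in[-1,1]$, let $\mathcal Z_z$ apply $Z$ to each of Bob's $n$ key qubits independently with probability $(1-z)/2$. Define
\begin{equation}
\rho(z)=\mathcal Z_z\big(4^{-n}VV^\dagger\big).
\end{equation}
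Thus $\rho(1)$ is $\gamma^{\otimes n}$ together with the ebits. The entries of $\rho(z)$ are polynomials, so it is also defined for complex $z$.

\begin{lemma}\label{lem:analytic}
For all Hermitian $A,B$ and all complex $z$ with $|z|\leq2$,
\begin{equation}
|\Tr\,(A\otimes B)\rho(z)|\leq\tau(A^2)^{1/2}\tau(B^2)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The maximally entangled state is $d^{-2}\sum_g g^T\otimes g$, where $g$ ranges over Pauli strings. Consider the part of $g$ in one cell. If its key factor is $I$ or $Z$, then $\mathcal N$ multiplies it by $0$ or $1$, and dephasing fixes it. If its key factor is $X$ or $Y$, then $\mathcal N$ multiplies it by $\pm1/2$, and dephasing multiplies it by $z$. Hence the trace equals $\sum_g\kappa_g\tau(Ag^T)\tau(Bg)$ with $|\kappa_g|\leq1$. Apply Cauchy--Schwarz and Parseval's identity.
\end{proof}

\subsection{Measuring key by a seminorm}\label{sec:seminorm}

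Fix a protocol. For $c\in\mathcal C$ and an operator $O$ on $AB$, put $M_{cw}=A_{cw}\otimes B_{cw}$ and
\begin{equation}
J_c(O)=\sum_{w,w'}\big\|M_{cw}^{1/2}\,O\,M_{cw'}^{1/2}\big\|_1,\qquad J(O)=\sum_{c\in\mathcal C}J_c(O).
\end{equation}
These are seminorms. The next two proofs use the fact that $\|SOT^\dagger\|_1$ depends on $S,T$ only through $S^\dagger S$ and $T^\dagger T$, which follows from polar decomposition.

\begin{lemma}\label{lem:Jlower}
If an $\epsilon$ secure protocol accepts $\rho$ with probability $P$, then $J(\rho)\geq2^\ell(P-2\epsilon)$.
\end{lemma}

\begin{proof}
Give Eve a purification of $\rho$. Up to a common transposition, her unnormalized state is $\sigma_c=\sqrt\rho M_c\sqrt\rho$ for transcript $c$, and $\sigma_{cw}=\sqrt\rho M_{cw}\sqrt\rho$ when, in addition, both keys are $w$. Security says that
\begin{equation}\label{eq:security}
\sum_{c\in\mathcal C,w}\|\sigma_{cw}-2^{-\ell}\sigma_c\|_1+\Big(P-\sum_{c\in\mathcal C,w}\Tr\sigma_{cw}\Big)\leq2\epsilon .
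\end{equation}
The Powers--St{\o}rmer inequality $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\leq\|\sigma-\sigma'\|_1$ \cite{ps} gives
\begin{equation}
\big\|M_{cw}^{1/2}\rho M_{cw'}^{1/2}\big\|_1=\|\sqrt{\sigma_{cw}}\sqrt{\sigma_{cw'}}\|_1
\geq\tfrac12\big(\Tr\sigma_{cw}+\Tr\sigma_{cw'}-\|\sigma_{cw}-\sigma_{cw'}\|_1\big).
\end{equation}
Bound the last norm by the triangle inequality through $2^{-\ell}\sigma_c$, sum over $c,w,w'$, and use \eqref{eq:security}.
\end{proof}

\begin{lemma}\label{lem:Jupper}
The seminorms satisfy the following upper bounds.
\begin{enumerate}
\item[(a)] $J(O)$ is at most the sum of the absolute values of the entries of $O$ in the computational basis.
\item[(b)] If $O\geq0$, then $J_c(O)\leq2^\ell\Tr M_cO$.
\item[(c)] If the projections $\Pi=P\otimes Q$ and $\Pi'=P'\otimes Q'$ commute with $M_c$, then
\begin{equation}
J_c(\Pi O\Pi')\leq(\Tr\Pi\,\Tr\Pi')^{1/4}\big\|\Pi M_c^{1/2}OM_c^{1/2}\Pi'\big\|_2 .
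\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product unit vector $\phi$, Cauchy--Schwarz gives $\sum_w\|M_{cw}^{1/2}\phi\|\leq\|M_c^{1/2}\phi\|$. For two such vectors, \eqref{eq:complete} then gives $J(\ketbra\phi{\phi'})\leq\sum_c\|M_c^{1/2}\phi\|\,\|M_c^{1/2}\phi'\|\leq1$. Expand $O$ in matrix units.

(b) H\"older's inequality gives $J_c(O)\leq\big(\sum_w\sqrt{\Tr M_{cw}O}\big)^2$. Use Cauchy--Schwarz and $\sum_wM_{cw}\leq M_c$.

(c) Write $A_{cw}=A_c^{1/2}a_wA_c^{1/2}$ and $B_{cw}=B_c^{1/2}b_wB_c^{1/2}$, with $a_w,b_w\geq0$, $\sum_wa_w\leq I$ and $\sum_wb_w\leq I$. Put $m_w=Pa_wP\otimes Qb_wQ$, and define $m'_w$ in the same way from $P',Q'$. Cauchy--Schwarz, and the arithmetic-geometric mean inequality for commuting operators, give
\begin{equation}\label{eq:mw}
\sum_w\sqrt{\Tr m_w}\leq\sqrt{\Tr\Pi},\qquad
\sum_wm_w^{1/2}\leq\frac12\sum_w(Pa_wP\otimes I+I\otimes Qb_wQ)\leq I .
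\end{equation}
The same bounds hold with primes. Let $T=\Pi M_c^{1/2}OM_c^{1/2}\Pi'$. By H\"older's inequality with exponents $4,2,4$, and then Cauchy--Schwarz,
\begin{align}
J_c(\Pi O\Pi')&=\sum_{w,w'}\big\|m_w^{1/2}T(m'_{w'})^{1/2}\big\|_1
\leq\sum_{w,w'}(\Tr m_w\Tr m'_{w'})^{1/4}\big\|m_w^{1/4}T(m'_{w'})^{1/4}\big\|_2\nonumber\\
&\leq(\Tr\Pi\,\Tr\Pi')^{1/4}\Big(\sum_{w,w'}\Tr\,T^\dagger m_w^{1/2}T(m'_{w'})^{1/2}\Big)^{1/2}.
\end{align}
The last sum is at most $\|T\|_2^2$ by \eqref{eq:mw}.
\end{proof}

\subsection{Two inequalities for the source}\label{sec:ineq}

For positive operators $A$ of Alice and $B$ of Bob, define
\begin{equation}
R(A,B)=V^\dagger(A\otimes B)V,\qquad W(A,B)=\tau\big(R(A,I)R(I,B)\big).
\end{equation}
Up to scaling and transposition, $R(A,B)$ is Eve's state after the outcome $A\otimes B$ on input $\rho(1)$. The function $W$ is bilinear and nonnegative, and $W(I,I)=1$. Hence it is monotone in both arguments, and \eqref{eq:complete} gives $\sum_cW(A_c,B_c)=1$.

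The first inequality limits how concentrated Eve's state can be. It uses quantum hypercontractivity (\cite{mo}; see also \cite[Corollary 2]{king}) in the following form. If $T=\sum_g\hat T(g)g$ is a Hermitian operator on any number of qubits, and $|g|$ is the number of non-identity factors of the Pauli string $g$, then
\begin{equation}\label{eq:hyper}
\sum_g(3/4)^{|g|}\hat T(g)^2\leq\tau(|T|^{7/4})^{8/7}.
\end{equation}

\begin{lemma}\label{lem:purity}
If $0\leq A\leq aI$ and $0\leq B\leq bI$, then $R=R(A,B)$ satisfies
\begin{equation}
\tau(R^2)\leq(ab)^{21/22}\,\tau(R)^{8/11}\,W(A,B)^{7/22}.
\end{equation}
\end{lemma}

The elementary bound is $\tau(R^2)\leq ab\,\tau(R)$. What matters below is that the exponent of $ab$ in the lemma is smaller than one.

\begin{proof}
By scaling, assume $a=b=1$. Put $F=R(A,I)$, $G=R(I,B)$ and $W=\tau(FG)$. Label the $2n$ qubits in the domain of $V$ by $(i,0),(i,1)$, where $i$ is the cell. The definition of $V_1$ shows that $F=\E_xF_x$ and $G=\E_yG_y$, for uniform $x,y\in\F_2^n$ that represent values of the key qubits. Here $0\leq F_x,G_y\leq I$, the operator $F_x$ acts only on the qubits $(i,x_i)$, and $G_y$ acts only on the qubits $(i,1-y_i)$. Let $S_{xy}$ be the union of these two sets.

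Take $x,y$ independent. In each cell independently, $S_{xy}$ contains a given qubit with probability $3/4$, and contains both qubits with probability $1/2<(3/4)^2$. So it contains the support of $g$ with probability at most $(3/4)^{|g|}$.

For Hermitian $T$, let $T_{xy}$ be the part of its Pauli expansion that is supported in $S_{xy}$. Then $\tau(TF_xG_y)=\tau(T_{xy}F_xG_y)$. Also $\tau(F_x^2G_y^2)\leq\tau(F_xG_y)$. Cauchy--Schwarz and \eqref{eq:hyper} give
\begin{equation}\label{eq:dual}
|\tau(TFG)|\leq\big(\E\,\tau(T_{xy}^2)\big)^{1/2}\big(\E\,\tau(F_xG_y)\big)^{1/2}\leq\tau(|T|^{7/4})^{4/7}W^{1/2}.
\end{equation}
Let $\mu_1\geq\mu_2\geq\dots\geq0$ be the eigenvalues of $FG$. Choose an orthonormal basis in which $FG$ is triangular with this diagonal, and let $T$ be diagonal with entries $\mu_j^{4/3}$. Then \eqref{eq:dual} gives $4^{-n}\sum_j\mu_j^{7/3}\leq W^{7/6}$.

Next, note that $R\leq F$ and $R\leq G$. Thus $F^{1/2}GF^{1/2}\geq F^{1/2}RF^{1/2}$, and the latter has the same eigenvalues as $R^{1/2}FR^{1/2}\geq R^2$. So $\mu_j$ is at least the $j$-th largest eigenvalue of $R^2$, and $\tau(R^{14/3})\leq W^{7/6}$. Finally, $\tau(R^2)\leq\tau(R)^{8/11}\tau(R^{14/3})^{3/11}$ by H\"older's inequality.
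\end{proof}

The second inequality is needed only for one-way protocols. It says that Bob can notice dephasing only to the extent that his state is far from maximally mixed.

\begin{lemma}\label{lem:entropy}
Let $\omega$ be any state of Bob's system, and let $\omega'$ be the result of applying $\mathcal N$ to each cell. For $z\in[0,1]$,
\begin{equation}
D(\omega'\|\mathcal Z_z\omega')\leq2(1-z)\big(\log d-H(\omega)\big).
\end{equation}
\end{lemma}

\begin{proof}
For a Pauli string $g$, put $\mathcal T_g\sigma=(\sigma+g\sigma g)/2$ and
\begin{equation}
\delta_g(\sigma)=D(\sigma\|\mathcal T_g\sigma)=H(\mathcal T_g\sigma)-H(\sigma).
\end{equation}
Pauli channels commute, so by data processing they do not increase $\delta_g$. Telescoping gives
\begin{equation}\label{eq:subadd}
H(\mathcal T_{g_1}\cdots\mathcal T_{g_m}\sigma)-H(\sigma)\leq\sum_j\delta_{g_j}(\sigma).
\end{equation}

In cell $i$, take $g=I\otimes X$ and $g'=Z\otimes X$, and put $Z_i=gg'$. Since $\mathcal T_g\mathcal T_{g'}=\mathcal T_g\mathcal T_{Z_i}$ and $\mathcal T_g$ does not decrease entropy, \eqref{eq:subadd} gives $\delta_{Z_i}\leq\delta_g+\delta_{g'}$. The state $\mathcal N_i\sigma$ is the average of $\mathcal T_g\sigma$ and the conjugate of $\mathcal T_{g'}\sigma$ by $I\otimes Z$. Concavity of entropy therefore gives
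\begin{equation}
H(\mathcal N_i\sigma)-H(\sigma)\geq\tfrac12\delta_{Z_i}(\sigma).
\end{equation}
Apply this to $\sigma=\mathcal N_{i-1}\cdots\mathcal N_1\omega$, for which $\delta_{Z_i}(\sigma)\geq\delta_{Z_i}(\omega')$. Summing gives $\sum_i\delta_{Z_i}(\omega')\leq2(\log d-H(\omega))$.

Finally, $\mathcal Z_z$ applies each $\mathcal T_{Z_i}$ independently with probability $1-z$. Any product $\mathcal T$ of these maps is a pinching, so $D(\omega'\|\mathcal T\omega')=H(\mathcal T\omega')-H(\omega')$. Convexity of relative entropy and \eqref{eq:subadd} give $D(\omega'\|\mathcal Z_z\omega')\leq(1-z)\sum_i\delta_{Z_i}(\omega')$.
\end{proof}

\section{The lower bound on the loss}\label{sec:lower}

The next theorem requires acceptance on only one input. Its parameter $t$ represents a number of phase flips that Eve may add. The protocol must either pay for these errors or pay to detect them.

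\begin{theorem}\label{thm:lower}
Let $\epsilon=2^{-\lambda}$ with $\lambda\geq10$. Take an $\epsilon$ secure protocol on $n$ untrusted cells and $n_0\geq0$ trusted ebits. Suppose that it accepts $\gamma^{\otimes n}$ with probability at least $1/2$, and that its key length is $\ell=n+n_0-k$. Then, for every integer $t$ with $\lambda\leq t\leq n/144$,
\begin{equation}
k+37\geq\min\Big\{\frac t4\log\frac nt,\ \frac{\lambda}{2640}\sqrt{\frac nt}\Big\}.
\end{equation}
If the protocol is one-way, then also
\begin{equation}
k+37\geq\min\Big\{\frac t4\log\frac nt,\ \frac{\lambda}{17000}\cdot\frac nt\Big\}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}

The proof constructs a polynomial $p(z)$ that lies below the probability of accepting $\rho(z)$. The polynomial is large at $z=1$, small slightly below $1$, and not too large on a complex disk. Start by showing that added phase flips force the protocol to abort.

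\begin{proposition}\label{prop:abort}
Modify $\rho(1)$ by applying $Z$ to a uniformly random set of $v$ of Bob's key qubits. The protocol accepts the resulting state with probability at most $2\epsilon+2^k\binom nv^{-1/2}$.
\end{proposition}

\begin{proof}
Let $\chi(s)=\E_b(-1)^{s\cdot b}$, where $b\in\F_2^n$ is uniform of weight $v$. Let $\Sigma^s$ swap the shield pairs in the support of $s$. The state is
\begin{equation}
2^{-n}\sum_{x,y\in\F_2^n}\chi(x+y)\ketbra{xx}{yy}\otimes4^{-n}\Sigma^{x+y}\otimes\ketbra\psi\psi^{\otimes n_0}.
\end{equation}
The absolute values of its entries sum to $2^{n_0}\sum_s|\chi(s)|$. By Cauchy--Schwarz and Parseval's identity, this is at most $2^{n+n_0}\binom nv^{-1/2}$. Apply Lemmas \ref{lem:Jlower} and \ref{lem:Jupper}(a).
\end{proof}

The case $v=0$ shows that $k\geq-1$. Put $K=88(k+36)$. Obtain $\tilde A_c$ from $A_c$ by replacing all eigenvalues above $2^K\tau(A_c)$ with zero, and obtain $\tilde B_c$ from $B_c$ in the same way. Define
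\begin{equation}
p(z)=\sum_{c\in\mathcal C}\Tr\,(\tilde A_c\otimes\tilde B_c)\rho(z).
\end{equation}
Since $\tau(\tilde A_c^2)\leq2^K\tau(A_c)^2$, and likewise for Bob, Lemma \ref{lem:analytic} and \eqref{eq:complete} give
\begin{equation}\label{eq:disk}
|p(z)|\leq2^K\qquad\text{for }|z|\leq2 .
\end{equation}

Next comes the main step. The eigenspaces that were removed cannot produce a key of length $\ell$, so the remaining ones must carry much of the acceptance probability.

\begin{proposition}\label{prop:flat}
$p(1)\geq1/4$.
\end{proposition}

\begin{proof}
For each transcript, put
\begin{equation}
N_c=\tau(A_c)\tau(B_c)+\tau(R(A_c,B_c))+W(A_c,B_c).
\end{equation}
By \eqref{eq:complete}, $\sum_cN_c=3$.

Fix $c\in\mathcal C$. Let $P_0$ be the spectral projection of $A_c/\tau(A_c)$ for $[0,1]$. For $i\geq1$, let $P_i$ be the one for $(2^{i-1},2^i]$. Define $Q_j$ from $B_c$ in the same way, and put $\Pi_{ij}=P_i\otimes Q_j$ and $R_{ij}=R(A_cP_i,B_cQ_j)$. Markov's inequality, and Lemma \ref{lem:purity} with $ab=2^{i+j}\tau(A_c)\tau(B_c)$, give
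\begin{equation}\label{eq:bins}
\Tr\Pi_{ij}\leq4d^2\,2^{-(i+j)},\qquad\tau(R_{ij}^2)\leq2^{21(i+j)/22}N_c^2 .
\end{equation}
Since $\rho(1)=4^{-n}VV^\dagger$,
\begin{equation}
\big\|\Pi_{ij}M_c^{1/2}\rho(1)M_c^{1/2}\Pi_{i'j'}\big\|_2^2=4^{-n}\tau(R_{ij}R_{i'j'})\leq4^{-n}\big(\tau(R_{ij}^2)\tau(R_{i'j'}^2)\big)^{1/2}.
\end{equation}
Insert this and \eqref{eq:bins} in Lemma \ref{lem:Jupper}(c), and use $d\,2^{-n}=2^{\ell+k}$:
\begin{equation}\label{eq:decay}
J_c\big(\Pi_{ij}\rho(1)\Pi_{i'j'}\big)\leq2^{\ell+k+1}N_c\,2^{-(i+j+i'+j')/88}.
\end{equation}

Now expand $\rho(1)=\sum\Pi_{ij}\rho(1)\Pi_{i'j'}$. The terms with all four indices at most $K$ add up to a positive operator. By Lemma \ref{lem:Jupper}(b), its seminorm $J_c$ is at most $2^\ell\Tr\,(\tilde A_c\otimes\tilde B_c)\rho(1)$. Bound the other terms by \eqref{eq:decay}. Since $\sum_{i\geq0}2^{-i/88}<2^7$, they contribute at most
\begin{equation}
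2^{\ell+k+1}N_c\cdot4\cdot2^{28}\cdot2^{-K/88}=2^\ell N_c/32 .
\end{equation}
Summing over $c$ gives $J(\rho(1))\leq2^\ell(p(1)+3/32)$. Lemma \ref{lem:Jlower} gives $J(\rho(1))\geq2^\ell(1/2-2\epsilon)$, and the proposition follows.
\end{proof}

If $k>\frac t4\log\frac nt$, both claims of the theorem hold. From now on assume the opposite, and put $z_0=1-8t/n$.

\begin{proposition}\label{prop:small}
$0\leq p(z)\leq5\epsilon$ for all $z\in[-z_0,z_0]$.
\end{proposition}

\begin{proof}
Since $0\leq\tilde A_c\otimes\tilde B_c\leq M_c$, it suffices to bound the probability of accepting $\rho(z)$. This state is a mixture of the states in Proposition \ref{prop:abort}, with binomially distributed $v$. Both $v$ and $n-v$ have mean at least $4t$. By the Chernoff bound, each is below $t$ with probability at most $e^{-9t/8}\leq\epsilon$.

For the remaining values of $v$, $\binom nv\geq(n/t)^t$. Also $\lambda\leq t\leq\frac t7\log\frac nt$, so $k+\lambda\leq\frac t2\log\frac nt$. Proposition \ref{prop:abort} then bounds the acceptance probability for these $v$ by $3\epsilon$.
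\end{proof}

It remains to show that $p$ cannot drop so quickly unless $K$ is large.

\begin{proposition}\label{prop:twoway}
$K\geq\frac\lambda{30}\sqrt{n/t}$.
\end{proposition}

\begin{proof}
Consider the holomorphic function $\zeta\mapsto p\big(z_0(\zeta+\zeta^{-1})/2\big)$. On $|\zeta|=1$ its modulus is at most $5\epsilon$, by Proposition \ref{prop:small}. On $|\zeta|=e$ it is at most $2^K$, by \eqref{eq:disk} and $\cosh1<2$.

Choose $\theta>0$ with $\cosh\theta=1/z_0$. Then $\theta^2\leq2(1/z_0-1)\leq17t/n$, so $\theta\leq5\sqrt{t/n}<1/2$. Hadamard's three circles theorem at $\zeta=e^\theta$ gives
\begin{equation}
1/4\leq p(1)\leq(5\epsilon)^{1-\theta}2^{\theta K}.
\end{equation}
Hence $\theta K\geq(\lambda-\log5)/2-2\geq\lambda/6$.
\end{proof}

\begin{proposition}\label{prop:oneway}
If the protocol is one-way, then $K+1\geq\lambda n/(192t)$.
\end{proposition}

\begin{proof}
For $c\in\mathcal C$, put $\pi_c=\tau(\tilde A_c)$, and omit the transcripts with $\pi_c=0$. Put $\omega_c=\tilde A_c^T/(d\pi_c)$, and let $\omega'_c$ be as in Lemma \ref{lem:entropy}. The second description of $\gamma$ gives
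\begin{equation}
p(z)=\sum_c\pi_c\Tr\,\tilde B_c\,\mathcal Z_z\omega'_c .
\end{equation}
The eigenvalues of $\omega_c$ are at most $2^K\tau(A_c)/(d\pi_c)$. Since $\sum_c\pi_c\leq\sum_c\tau(A_c)\leq1$ and $\log x\leq x$,
\begin{equation}
\sum_c\pi_c\big(\log d-H(\omega_c)\big)\leq K+\sum_c\pi_c\log\frac{\tau(A_c)}{\pi_c}\leq K+1 .
\end{equation}
Consider the experiment that chooses $c$ with probability $\pi_c$ and measures $\{\tilde B_c,I-\tilde B_c\}$, and rejects with the remaining probability. It accepts with probability $p(1)$ on the states $\omega'_c$, and with probability $p(z_0)$ on the states $\mathcal Z_{z_0}\omega'_c$. Data processing and Lemma \ref{lem:entropy} give
\begin{equation}
p(1)\log\frac1{p(z_0)}-1\leq\sum_c\pi_cD(\omega'_c\|\mathcal Z_{z_0}\omega'_c)\leq\frac{16t}n(K+1).
\end{equation}
By Propositions \ref{prop:flat} and \ref{prop:small}, the left side is at least $(\lambda-\log5)/4-1\geq\lambda/12$.
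\end{proof}

Substituting $K=88(k+36)$ in Propositions \ref{prop:twoway} and \ref{prop:oneway} proves Theorem \ref{thm:lower}.

\section{Protocols that attain the lower bound}\label{sec:upper}

The protocols in this section use no trusted ebits. Each first certifies that at most $t$ cells are bad, and then extracts a key under that promise. The one-way protocol certifies by measuring a random sample. The two-way protocol has three stages:
\begin{enumerate}
\item Alice and Bob turn a few cells into ebits, and verify these by hashing.
\item They use the ebits for teleportation, in order to search for bad cells among the rest. The search consumes no cells.
\item They measure the key pairs, correct errors and apply privacy amplification.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\epsilon=2^{-\lambda}$ with $\lambda\geq10$, and take integers $r\geq0$ and $t$ with $\max\{1,40r\}\leq t\leq n/4$. There is an $\epsilon$ secure protocol on $n$ cells with loss $O\big(t\log(n/t)+\lambda\sqrt{n/t}\big)$. There is an $\epsilon$ secure one-way protocol with loss $O\big(t\log(n/t)+\lambda n/t\big)$. Both accept every input that has at most $r$ bad cells with probability at least $1-\epsilon$.
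\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\eta=\epsilon^2/25$, so that $\log(1/\eta)=O(\lambda)$.

The following fact is \cite[Corollary 1]{ostrev}. Let $2r\leq m$ and $j\leq m$, and let $L\in\F_2^{j\times m}$ be uniformly random of full rank. There is a decoder that, given $L$ and $L\alpha$, returns $\alpha$ if its weight is at most $r$ and returns $\bot$ otherwise. For each fixed $\alpha$, it errs with probability at most $2^{-j+mh(r/m)}$.

Begin with the last stage, which is common to both protocols. Here and below, a negative key length is read as the empty key.

\begin{proposition}\label{prop:extract}
For $t\leq n/2$, one message from Alice suffices to extract a key of length $n-2nh(t/n)-O(\lambda)$ that is $\eta$ secure on all inputs with at most $t$ bad cells.
\end{proposition}

\begin{proof}
Alice and Bob measure the key qubits in the computational basis. Their strings differ in at most $t$ places. Alice sends a random full rank linear hash of her string $x$, of length $j=\lceil nh(t/n)+\log(2/\eta)\rceil$. Bob recovers $x$ except with probability $\eta/2$.

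For $b\in\F_2^n$, let $\Gamma_b$ project on the Bell states in which $\beta_1+\alpha_2\beta_2$ equals $b_i$ in cell $i$. The operator $Z^s$ on Alice's key qubits shifts $b$ by $s$, so $\Gamma_bZ^s\Gamma_b=0$ for $s\neq0$. Therefore $\Gamma_b\ketbra xx\Gamma_b=2^{-n}\Gamma_b$.

Give Eve a purification $\phi$ of the input. At most $2^{nh(t/n)}$ of the vectors $\Gamma_b\phi$ are nonzero, so $\ketbra\phi\phi\leq2^{nh(t/n)}\sum_b\Gamma_b\ketbra\phi\phi\Gamma_b$. Thus her unnormalized state for outcome $x$ is at most $2^{nh(t/n)-n}\rho_E$. Given also the hash, the min-entropy $H_{\min}$ of $x$ is at least $n-nh(t/n)-j$. By the leftover hash lemma \cite{renner}, a two-universal hash of $x$ to $\ell$ bits is within $2^{-(H_{\min}-\ell)/2}$ of a uniform string independent of Eve. Choose $\ell$ to make this at most $\eta/2$, and add the two errors as in \cite[Lemma 1]{ostrev}.
\end{proof}

Call a procedure that aborts or returns some of the cells a \emph{test} if it has two properties:
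\begin{enumerate}
\item On inputs with at most $r$ bad cells, it aborts with probability at most $\eta$.
\item On every input, the probability that it accepts and that a Bell measurement then finds more than $t$ bad returned cells is at most $\eta$.
\end{enumerate}
For the procedures below, the measurement operators of these events are diagonal in the Bell basis. It therefore suffices to check the properties on Bell states.

\begin{proposition}\label{prop:sample}
For some $m=O(\lambda n/t)$, there is a one-way test that consumes $m$ cells, provided that $m\leq n$.
\end{proposition}

\begin{proof}
Alice samples $m$ distinct cells, and chooses $u\in\{0,1,*\}$ uniformly for each. If $u=*$, both parties measure $Z\otimes I$, and the cell is flagged if the outcomes differ. Otherwise both measure the commuting operators $Z^u\otimes Z$ and $X\otimes X^u$. Their outcomes differ by $u\alpha_1+\alpha_2$ and $\beta_1+u\beta_2$. The cell is flagged if these differences are $u$ and $1$ respectively. Alice sends her choices and outcomes, and Bob accepts if there are at most $mt/(6n)$ flags.

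A good cell is never flagged. A bad cell is flagged for $u=*$ if $\alpha_1=1$, and for $u=\alpha_2$ if $\alpha_1=0$. The expected number of flags is thus at most $mt/(40n)$ when at most $r$ cells are bad, and at least $mt/(3n)$ when more than $t$ are bad. Chernoff bounds, which also hold for sampling without replacement \cite[Theorem 4]{hoeffding}, make both error probabilities $e^{-\Omega(mt/n)}$.
\end{proof}

Next, replace the measurement of the sample by a search through it.

\begin{proposition}\label{prop:search}
Given $O(\lambda\sqrt{n/t})$ perfect ebits, there is a test that returns all $n$ cells.
\end{proposition}

\begin{proof}
Let $N$ be the least perfect square with $N\geq n/t$, so that $N\leq4n/t$. The test consists of independent trials. Each trial starts with a public list of $N$ independent uniformly random cells. Call an index $i\in\{1,\dots,N\}$ bad if the $i$-th listed cell is bad.

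The Margulis--Gabber--Galil expander \cite[Section 8]{hlw} provides permutations $\pi_1,\dots,\pi_8$ of the indices, arranged in inverse pairs $\pi_{\bar j}=\pi_j^{-1}$. The average $G$ of their matrices fixes the uniform unit vector $\xi$, and its eigenvalues on the orthogonal complement of $\xi$ are at most $5\sqrt2/8<9/10$.

Alice and Bob each hold a copy of an index, so that $\ket i$ below stands for $\ket i_A\ket i_B$. Alice also holds a coin $j\in\{1,\dots,8\}$ and a flag qubit. Define the involution
\begin{equation}
U\ket{i,j,f}=\ket{\pi_j(i),\,\bar j,\,f+\mathbf 1(i\text{ or }\pi_j(i)\text{ is bad})}.
\end{equation}
It is built from two operations.
\begin{enumerate}
\item A \emph{query}. Controlled on the index, both parties swap the listed cell into a work register. Bob sends his two qubits to Alice. She flips a work qubit, controlled on the cell being bad, and returns his qubits. Both undo the swap.
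\item A \emph{shift}. The coin travels to Bob and back, both parties apply $\pi_j$ to the index, and Alice replaces $j$ by $\bar j$.
\end{enumerate}
The sequence query, shift, query, update the flag, query, shift, query, shift implements $U$ and clears the two work qubits. Thus $U$, and also $U$ controlled by a qubit of Alice, needs $O(1)$ teleported qubits. It acts on the cells only as a control in the Bell basis.

Fix a Bell state of the cells. Let $\Lambda$ project on uniform coin and flag zero, and put $S=(2\Lambda-I)U$. On the range of $\Lambda$, the operator $\Lambda U\Lambda$ is the matrix $G'$ obtained from $G$ by setting the bad rows and columns to zero. The identity $\Lambda(S+S^{-1})=2\Lambda U\Lambda$ shows by induction that $\Lambda S^a\Lambda=T_a(G')$ on this range, where $T_a$ is the Chebyshev polynomial with $T_a(\cos\theta)=\cos a\theta$.

In a trial, the parties prepare the index in state $\xi$, using $\lceil\log N\rceil$ ebits. Alice prepares a uniform coin, flag zero, and a clock in uniform superposition over $0\leq a<9\sqrt N$. They apply $S^a$ controlled on the clock. The trial passes if Alice then finds her clock, coin and flag in their initial states. It uses $O(\sqrt N)$ ebits and passes with probability $\|q(G')\xi\|^2$, where $q$ is the average of the $T_a$.

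If no index is bad, then $G'\xi=\xi$ and the trial passes. Suppose that some index is bad. A unit vector that vanishes there has squared overlap at most $1-1/N$ with $\xi$. So each eigenvalue $\cos\theta$ of $G'$ lies in $[-1,1-1/(10N)]$. Summing a geometric series gives
\begin{equation}
|q(\cos\theta)|\leq\frac1{9\sqrt N\,|\sin(\theta/2)|}\leq\frac{\sqrt{20}}9<\frac12 ,
\end{equation}
so the trial fails with probability at least $3/4$.

Now average over the list. With at most $r$ bad cells, a trial fails with probability at most $Nr/n\leq1/10$. With more than $t$, it fails with probability at least $\frac34(1-e^{-1})>2/5$. Run $O(\lambda)$ trials and accept if at most a quarter fail. Hoeffding's inequality gives both properties of a test.
\end{proof}

The ebits must come from the untrusted source. This is where the method of \cite{ostrev} is used.

\begin{proposition}\label{prop:ebits}
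For each $n_1\geq1$, there is a procedure on $O(n_1+r+\lambda)$ cells that aborts or outputs $n_1$ pairs. On inputs with at most $r$ bad cells, it aborts with probability at most $\eta$. On every input, its unnormalized accepted state has weight at most $\eta$ outside $\ket\psi^{\otimes n_1}$.
\end{proposition}

\begin{proof}
Use $4m$ cells, where $m\geq100r$ is a sufficiently large constant multiple of $n_1+r+\lceil\lambda\rceil$. For each cell choose a public random bit $u$. If $u=1$, both parties apply a CNOT from the key qubit to the shield qubit. They measure the shield qubits in the computational basis, and keep the key pair if the outcomes differ by $u$.

The difference is $\alpha_2+u\alpha_1$, and the key pair has errors $(\alpha_1,\beta_1+u\beta_2)$. So a good cell is kept with probability $1/2$, and then gives a perfect ebit. Abort if fewer than $m$ pairs are kept. With at most $r$ bad cells, this has probability $e^{-\Omega(m)}\leq\eta/2$, and at most $r$ kept pairs have errors.

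Let $\alpha,\beta\in\F_2^m$ be the errors on the first $m$ kept pairs. Both parties apply $\ket x\mapsto\ket{Lx}$ for a public random invertible $L$. This changes the errors to $L\alpha$ and $(L^{-1})^T\beta$. Put $j=\lceil mh(r/m)+\log(4/\eta)\rceil$. They measure $j$ pairs in the $Z$ basis and $j$ others in the $X$ basis, and compare outcomes. This gives a uniformly random full rank hash of each of $\alpha$ and $\beta$. They decode both, abort on $\bot$, and otherwise correct the remaining $m-2j\geq n_1$ pairs. The probability that either decoder errs is at most $\eta/2$.

All unitaries permute the Bell basis up to phases, and all decisions depend only on differences of outcomes. Hence the relevant measurement operators are diagonal in the Bell basis, and the bounds extend from Bell states to all inputs.
\end{proof}

Finally, assemble the protocols. The one-way protocol gives up $O(\lambda n/t)$ cells in Proposition \ref{prop:sample}. The two-way protocol gives up $O(r+\lambda\sqrt{n/t})$ cells in Proposition \ref{prop:ebits}, and applies Proposition \ref{prop:search} to the others. If more than $n/2$ cells would be given up, the empty key satisfies the theorem. Otherwise apply Proposition \ref{prop:extract} to the remaining cells, at a further loss of $O(t\log(n/t)+\lambda)$. In the one-way protocol, Alice sends her two messages together.

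If $\sigma\geq0$, $\Tr\sigma\leq1$ and $\Tr(I-\Pi)\sigma\leq\eta$ for a projection $\Pi$, then $\|\sigma-\Pi\sigma\Pi\|_1\leq2\sqrt\eta$. Replacing an accepted intermediate state by such a projection therefore changes the final distance between the real and ideal outputs by at most $2\sqrt\eta$. Make this replacement once to obtain perfect ebits, in the two-way case, and once to obtain at most $t$ bad cells. The security level is at most $4\sqrt\eta+\eta\leq\epsilon$. In the same way, inputs with at most $r$ bad cells cause an abort with probability at most $2\eta+2\sqrt\eta\leq\epsilon$. This proves Theorem \ref{thm:upper}.

\section{Comparison with previous work}\label{sec:comparison}

Subsection \ref{sec:optimal} chooses $t$ and obtains the optimal loss. Subsection \ref{sec:versus} compares it with the loss of the earlier methods.

\subsection{The optimal loss}\label{sec:optimal}

Let $\Delta_\leftrightarrow$ be the smallest value of $n-\ell$ over all $2^{-\lambda}$ secure, $r$ robust protocols on $n$ cells. Let $\Delta_\to$ be the smallest value over one-way protocols.

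\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $\lambda\geq10$, $n\geq C\lambda$ and $0\leq r\leq n/2$,
\begin{align}
\Delta_\leftrightarrow&=\Theta\Big(nh(r/n)+\big(n\lambda^2\log(n/\lambda)\big)^{1/3}\Big),\\
\Delta_\to&=\Theta\Big(nh(r/n)+\big(n\lambda\log(n/\lambda)\big)^{1/2}\Big).
\end{align}
\end{theorem}

\begin{proof}
Put $x=n/\lambda$. In the two-way case, take $t_*=\lceil\lambda x^{1/3}(\log x)^{-2/3}\rceil$. Then $t_*\log(n/t_*)$ and $\lambda\sqrt{n/t_*}$ are both $\Theta(\lambda(x\log x)^{1/3})$. In the one-way case, take $t_*=\lceil\lambda(x/\log x)^{1/2}\rceil$. Then $t_*\log(n/t_*)$ and $\lambda n/t_*$ are both $\Theta(\lambda(x\log x)^{1/2})$.

For large $C$, both choices lie in $[\lambda,n/144]$, and the additive constant in Theorem \ref{thm:lower} is negligible. This gives the second term of each lower bound. Proposition \ref{prop:abort} with $v=r$ shows that an $r$ robust protocol has loss at least $\frac12\log\binom nr-2$. This gives the first term.

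For the upper bounds, apply Theorem \ref{thm:upper} with $t=\max\{t_*,40r\}$. If $40r>n/4$, then $nh(r/n)=\Omega(n)$ and the empty key suffices.
\end{proof}

\subsection{Hashing and random sampling}\label{sec:versus}

For a trusted source, the loss is at most $2nh(r/n)+O(\lambda)$ by Proposition \ref{prop:extract}. So whenever the second term in Theorem \ref{thm:main} dominates, it is due to parameter estimation. For $r=0$ and fixed $\lambda\geq10$, the gap between the asymptotic and finite key rates is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Source & Method & Gap in key rate\\
\hline
Untrusted ebits & one-way hashing \cite{ostrev} & $O(n^{-1})$\\
Trusted good cells & direct measurement & $0$\\
Untrusted good cells & best one-way protocol & $\Theta(n^{-1/2}\log^{1/2}n)$\\
Untrusted good cells & best protocol & $\Theta(n^{-2/3}\log^{1/3}n)$\\
\hline
\end{tabular}
\end{center}

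Hashing can be applied to good cells after distilling ebits from them, but this lowers the asymptotic rate. The distillable entanglement of $\gamma$ is at most its logarithmic negativity, which is $\log(3/2)$ \cite{hhho,cf}.

The obstruction does not require a high error rate. Theorem \ref{thm:lower} is uniform in $n_0$, so the cells may form an arbitrarily small fixed fraction of a source whose other pairs have no errors. The lower bounds keep the same order in the total block size.

Random sampling cannot reach the last row of the table, even if the sample is examined interactively as in \cite{hllo}. Suppose that acceptance depends only on $m\geq1$ uniformly chosen cells, and that at most $n-m$ key bits are extracted. The sample misses $v=\lfloor n/(2m)\rfloor$ random phase flips with probability at least $1/2$, so that input is accepted with probability at least $1/4$. Proposition \ref{prop:abort} and $\binom nv\geq2^v$ give a loss of at least $\max\{m,v/2-3\}=\Omega(\sqrt n)$.

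\section{Conclusion and open problems}\label{sec:conclusion}

Parameter estimation at a cost independent of the block size is possible for ebits, but not for every set of tolerated Pauli errors if the optimal key rate is required. One quadratic relation among the errors forces a loss that grows as a power of the block size. For this relation, interaction leaves the asymptotic rate unchanged but reduces the exponent of the loss from $1/2$ to $1/3$.

Three problems remain. First, when $r$ is proportional to $n$, the term $nh(r/n)$ dominates, and Theorem \ref{thm:main} does not isolate the cost of parameter estimation. Doing so would require a replacement for Proposition \ref{prop:flat} that charges only the excess over the loss for a trusted source. The same question is open here for the optimal rate with Hamming balls of bit flips and phase flips.

Second, the search protocol uses many rounds. What is the optimal loss when the number of rounds is bounded?

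Third, which other error sets and private states have a growing cost? The two-way lower bound used two features of $\gamma$ that ebits lack: the continuation beyond $|z|=1$ in Lemma \ref{lem:analytic}, and a shield that obeys Lemma \ref{lem:purity}. It would be useful to know which states share them.

\begin{thebibliography}{99}
\bibitem{ostrev} D. Ostrev. QKD parameter estimation by two-universal hashing. Quantum 7, 894 (2023). arXiv:2109.06709.
\bibitem{lochau} H.-K. Lo, H. F. Chau. Unconditional security of quantum key distribution over arbitrarily long distances. Science 283, 2050 (1999).
\bibitem{hhho} K. Horodecki, M. Horodecki, P. Horodecki, J. Oppenheim. Secure key from bound entanglement. Phys. Rev. Lett. 94, 160502 (2005).
\bibitem{renes} J. M. Renes, G. Smith. Noisy processing and distillation of private quantum states. Phys. Rev. Lett. 98, 020502 (2007).
\bibitem{dobek} K. Dobek, M. Karpi\'nski, R. Demkowicz-Dobrza\'nski, K. Banaszek, P. Horodecki. Experimental extraction of secure correlations from a noisy private state. Phys. Rev. Lett. 106, 030501 (2011).
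\bibitem{cf} M. Christandl, R. Ferrara. Private states, quantum data hiding and the swapping of perfect secrecy. Phys. Rev. Lett. 119, 220506 (2017).
\bibitem{hllo} K. Horodecki, D. Leung, H.-K. Lo, J. Oppenheim. Quantum key distribution based on arbitrarily weak distillable entangled states. Phys. Rev. Lett. 96, 070501 (2006).
\bibitem{hhhlo} K. Horodecki, M. Horodecki, P. Horodecki, D. Leung, J. Oppenheim. Quantum key distribution based on private states: unconditional security over untrusted channels with zero quantum capacity. IEEE Trans. Inf. Theory 54, 2604 (2008).
\bibitem{wtb} M. M. Wilde, M. Tomamichel, M. Berta. Converse bounds for private communication over quantum channels. IEEE Trans. Inf. Theory 63, 1792 (2017).
\bibitem{singh} V. Singh, K. Horodecki, A. Philip, M. M. Wilde. Limiting one-way distillable secret key via privacy testing of extendible states. arXiv:2511.04438.
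\bibitem{khatri} S. Khatri, E. Kaur, S. Guha, M. M. Wilde. Second-order coding rates for key distillation in quantum key distribution. arXiv:1910.03883.
\bibitem{bdsw} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, W. K. Wootters. Mixed-state entanglement and quantum error correction. Phys. Rev. A 54, 3824 (1996).
\bibitem{bcw} H. Buhrman, R. Cleve, A. Wigderson. Quantum vs. classical communication and computation. STOC 1998.
\bibitem{aa} S. Aaronson, A. Ambainis. Quantum search of spatial regions. Theory of Computing 1, 47 (2005).
\bibitem{szegedy} M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS 2004.
\bibitem{aharonov} D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. FOCS 2014.
\bibitem{razborov} A. A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics 67, 145 (2003).
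\bibitem{braverman} M. Braverman, A. Garg, Y. K. Ko, J. Mao, D. Touchette. Near-optimal bounds on the bounded-round quantum communication complexity of disjointness. SIAM J. Comput. 47, 2277 (2018).
\bibitem{unifying} M. Christandl, A. Ekert, M. Horodecki, P. Horodecki, J. Oppenheim, R. Renner. Unifying classical and quantum key distillation. TCC 2007.
\bibitem{gao} L. Gao, C. Rouz\'e. Complete entropic inequalities for quantum Markov chains. Arch. Ration. Mech. Anal. 245, 183 (2022).
\bibitem{ps} R. T. Powers, E. St{\o}rmer. Free states of the canonical anticommutation relations. Commun. Math. Phys. 16, 1 (1970).
\bibitem{mo} A. Montanaro, T. J. Osborne. Quantum boolean functions. Chicago J. Theor. Comput. Sci. (2010).
\bibitem{king} C. King. Hypercontractivity for semigroups of unital qubit channels. Commun. Math. Phys. 328, 285 (2014). arXiv:1210.8412.
\bibitem{renner} R. Renner. Security of quantum key distribution. PhD thesis, ETH Z\"urich (2005).
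\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13 (1963).
\bibitem{hlw} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 439 (2006).
\end{thebibliography}

\end{document}
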